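\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Iterating the Model Based Bootstrap for Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what happens when the model based bootstrap from the nonparametric maximum likelihood estimator in the current status model is iterated, each estimator generating the next sample. We show that after $tn^{2/3}$ iterations the estimator is close to a deterministic distribution function, which evolves in $t$ by a weighted affine curve shortening flow. The speed of the flow is a universal constant, strictly larger than the value suggested by a single step. The estimator remains consistent if and only if the number of iterations is $o(n^{2/3})$. It collapses to a point mass after $\{\tau+o_P(1)\}n^{2/3}$ iterations, where $\tau<1.43$ is the extinction time of the flow. The location of this point mass converges, at rate $n^{-1/6}$, to an explicit quantile of the examination times. No smoothness is assumed.
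\end{abstract}

\section{Introduction}

Current status data arise when each subject in a study is examined once, and the examination reveals only whether an event, such as an infection, has already occurred. Let the event time $X$ and the examination time $T$ be independent, with distribution functions $F$ and $G$. The data are $n$ independent copies of $(T,\Delta)$, where $\Delta=\mathbf 1_{X\le T}$. The nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$ of $F$ is the isotonic regression of the indicators on the examination times. If $F$ and $G$ have positive continuous densities near $s$, then $n^{1/3}\{\tilde F_n(s)-F(s)\}$ converges in distribution to a multiple of
\[
\mathbb C=\arg\min_x\{W(x)+x^2\},
\]
where $W$ is a two-sided standard Brownian motion; see \cite{GW92}.

The bootstrap is delicate in this model. \cite{AH05} showed that resampling the pairs $(T_i,\Delta_i)$ is inconsistent. \cite{SX15} studied the model based bootstrap, which keeps the $T_i$ fixed and redraws the indicators from an estimate of $F$. They found that it is inconsistent if the estimate is $\tilde F_n$, and consistent if $\tilde F_n$ is first smoothed. For the Grenander estimator see \cite{K08} and \cite{SBW10}, and for other remedies see \cite{GH17} and \cite{CJN24}. These results all concern one round of resampling.

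The model based bootstrap turns a distribution function into another one, so it can be applied to its own output. The resulting Markov chain is one branch of the iterated bootstrap of \cite{B87} and \cite{HM88}. It is also a nonparametric instance of recursive training on synthetic data, whose degeneration is known as model collapse \citep{Sh24}. \cite{STK24} obtained rates of collapse for discrete and Gaussian models. There the time scale is the sample size $n$, and the chain ends at a random point. \cite{BS25} constructed special families in which iterated maximum likelihood fails much faster. We know of no earlier work on the iterated NPMLE.

In this paper we ask where the chain goes and how long it takes to get there. Each step lowers the cumulative sum diagram by an amount of order $n^{-2/3}$, whereas the noise accumulated in $k$ steps is of order $(k/n)^{1/2}$. This suggests a deterministic motion on the time scale $n^{2/3}$. The standard local theory cannot establish it. From the second step on, the data are generated by a step function whose steps have just the width that the NPMLE resolves. This is the cause of the inconsistency found by \cite{SX15}, and it recurs at every step.

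In Section~\ref{sec:speed} we resolve the local problem in a Brownian model and obtain a constant $c$. In Section~\ref{sec:flow} we show that the chain follows the equation
\[
u_t=c\,\{p^2(1-p)^2u_{pp}\}^{1/3},
\]
where $u_{pp}$ is the density of the fitted values. Without the weight $p^2(1-p)^2$, this is the affine curve shortening flow of \cite{ST93}. In Section~\ref{sec:finite} we give a finite sample bound on the number of steps to collapse. In Section~\ref{sec:collapse} we find the limiting time and place of the collapse, and compare with bootstrapping pairs. Proofs are in the Appendix.

The closest mathematical result is that of \cite{CS20}, who showed that convex hull peeling of a random point cloud converges to an affine curvature flow. From them, and from \cite{BaS91}, we take the plan of solving the problem for a parabola and then using viscosity solutions. In peeling the randomness is fixed in advance and the sets decrease. Here fresh noise, much larger than the drift, enters at every step, and its variance depends on the current state. We control it through the concavity of the convex minorant as a function of the noise.

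We expect similar behavior for other estimators defined by convex minorants, but we treat only the current status model.

\section{The iterated bootstrap}

Throughout, $G$ is continuous and $F$ is any distribution function with $\int F(1-F)\,dG>0$. We write $N=n^{2/3}$ and $\sigma(p)=\{p(1-p)\}^{1/2}$.

Let $T_{(1)}<\dots<T_{(n)}$ be the ordered examination times and put $\theta^0_i=F(T_{(i)})$. Given the past, draw independent indicators
\[
\Delta^{k+1}_i\sim\mathrm{Bernoulli}(\theta^k_i),\qquad i=1,\dots,n,
\]
and let $\theta^{k+1}$ be the isotonic regression of $\Delta^{k+1}$. Let $\tilde F_{n,k}$ be the right-continuous step function that vanishes before $T_{(1)}$, jumps only at the $T_{(i)}$, and has $\tilde F_{n,k}(T_{(i)})=\theta^k_i$. Then $\Delta^1$ is the observed sample, $\tilde F_{n,1}$ is the NPMLE, and $\tilde F_{n,2}$ is the bootstrap NPMLE of \cite{SX15}.

\subsection{The speed in a Brownian model}\label{sec:speed}

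Write $\co f$ for the greatest convex minorant of $f$. Let $W_1,W_2,\dots$ be independent copies of $W$, and define
\begin{equation}\label{eq:chain}
\Psi_0(x)=x^2/2,\qquad \Psi_k=\co(\Psi_{k-1}+W_k),\qquad m_k=-E\Psi_k(0).
\end{equation}
The slopes of $\Psi_1$ and $\Psi_2$ are the Brownian counterparts of the NPMLE and the bootstrap NPMLE.

\begin{theorem}\label{thm:speed}
The limit $c=\lim_k m_k/k$ exists and equals $\sup_k m_k/k$, and $-\Psi_k(0)/k\to c$ in $L^2$. Moreover, $m_1=2^{4/3}E\mathbb C^2$, $m_2>2m_1$, and
\[
m_1<c\le \tfrac32 m_1 .
\]
\end{theorem}

Since $E\mathbb C^2=0.26355\ldots$ \citep{GW01}, we have $0.664<c<0.997$. We do not know the exact value of $c$.

In this model $-m_1$ is the bias of the integrated NPMLE, and $-(m_2-m_1)$ is the mean of the bootstrap estimate of that bias. The inequality $m_2>2m_1$ is therefore a form of bootstrap inconsistency. The inequality $c>m_1$ says that the discrepancy does not average out over many steps.

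\subsection{Convergence to a curvature flow}\label{sec:flow}

We describe the chain by the convex functions
\[
u_{n,k}(p)=\frac1n\sum_{i=1}^n(p-\theta^k_i)_+,\qquad 0\le p\le1 .
\]
The right derivative of $u_{n,k}$ is the distribution function of the fitted values. Put $u_F(p)=\int(p-F)_+\,dG$ and consider the problem
\begin{equation}\label{eq:pde}
\begin{gathered}
u_t=H(p,u_{pp}),\qquad H(p,a)=c\,\{\sigma(p)^4a_+\}^{1/3},\qquad t>0,\ 0<p<1,\\
u(0,p)=u_F(p),\qquad u(t,0)=0,\qquad u(t,1)=u_F(1).
\end{gathered}
\end{equation}
A continuous $u$ with these initial and boundary values is a \emph{viscosity solution} if, for every smooth $\varphi$, we have $\varphi_t\le H(p,\varphi_{pp})$ at each interior local maximum of $u-\varphi$, and $\varphi_t\ge H(p,\varphi_{pp})$ at each interior local minimum.

\begin{theorem}\label{thm:flow}
Problem \eqref{eq:pde} has a unique viscosity solution $u$. It is nondecreasing in $t$, and $u(t,p)=\int(p-z)_+\,d\nu_t(z)$ for a probability measure $\nu_t$ on $[0,1]$. Let $F_t=\nu_t^{-1}\circ G$, where $\nu_t^{-1}$ is the quantile function. Then for every $t_1<\infty$,
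\[
\max_{k\le t_1N}\ \sup_{0\le p\le 1}|u_{n,k}(p)-u(k/N,p)|\to0
\quad\text{and}\quad
\max_{k\le t_1N}\int|\tilde F_{n,k}-F_{k/N}|\,dG\to0
\]
in probability.
\end{theorem}

Here $F_0=F$ almost everywhere with respect to $G$. If $F_t$ and $G$ have smooth positive densities $f_t$ and $g$, the equation can be written as
\[
\frac{\partial}{\partial t}\int_0^sF_t\,dG=-c\left[\frac{F_t(s)^2\{1-F_t(s)\}^2g(s)}{f_t(s)}\right]^{1/3}.
\]
Since $u$ increases with $t$, the fitted probabilities spread towards $0$ and $1$ while keeping their mean. Equivalently, the estimated event time distribution becomes more and more concentrated.

The proof applies to any sequence of nondecreasing starting vectors in $[0,1]^n$ with $u_{n,0}\to u_F$. In particular, the theorem also holds conditionally on the observed data.

\section{Collapse to a point mass}

The absorbing states of the chain are the vectors $(0,\dots,0,1,\dots,1)$. Let
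\[
\tau_n=\min\big\{k\ge1:\theta^k\in\{0,1\}^n\big\}.
\]
Theorem~\ref{thm:flow} alone does not bound $\tau_n$ from above, because it cannot see a vanishing fraction of fitted values that stay in $(0,1)$.

\subsection{A finite sample bound}\label{sec:finite}

Let $D_n$ be the number of discordant pairs in the data, that is, the number of $(i,j)$ with $T_i<T_j$, $\Delta_i=1$ and $\Delta_j=0$.

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that, for every $n$ and every data set,
\[
E(\tau_n\mid \text{data})\le 1+C D_n^{1/3}.
\]
\end{theorem}

As $D_n\le n^2$, the expected number of steps is at most a constant times $n^{2/3}$, whatever the data.

\subsection{The time and place of the collapse}\label{sec:collapse}

Let $\tau$ be the first time at which $u(t,\cdot)$ is linear, and put
\[
w_F(p)=p\,u_F(1)-u_F(p)=\int\{\min(p,F)-pF\}\,dG .
\]
Let $\hat s_n$ be the location of the atom of $\tilde F_{n,\tau_n}$, defined arbitrarily if that function vanishes identically.

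\begin{theorem}\label{thm:collapse}
\begin{itemize}
\item[(i)] The extinction time satisfies
\[
0<\frac3{2c}\Big\{\inf_{0<p<1}\frac{w_F(p)}{\sin\pi p}\Big\}^{2/3}\le\tau\le\frac3{2c}\Big\{\sup_{0<p<1}\frac{w_F(p)}{\sigma(p)}\Big\}^{2/3}<1.43 .
\]
\item[(ii)] $\tau_n/n^{2/3}\to\tau$ in $L^1$, and Theorem~\ref{thm:flow} holds with the maxima taken over all $k\ge0$.
\item[(iii)] For a deterministic sequence $k_n$, we have $\int|\tilde F_{n,k_n}-F|\,dG\to0$ in probability if and only if $k_n=o(n^{2/3})$.
\item[(iv)] $n^{1/6}\{G(\hat s_n)-P(X>T)\}$ converges in distribution to a centered normal variable with variance $\int_0^\tau\!\int F_t(1-F_t)\,dG\,dt$.
\end{itemize}
\end{theorem}

For example, if $F=G$, then $w_F(p)=p(1-p)/2$, and (i) gives $0.37<\tau<0.90$. The chain then ends near the median of $G$. In general it ends near the quantile of $G$ of order $P(X>T)$, so the only feature of $F$ that survives to first order is the overall prevalence.

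Bootstrapping pairs behaves quite differently. If the pairs are resampled repeatedly, the empirical frequencies of $\{T\le s\}$ and $\{T\le s,\Delta=1\}$ are martingales whose increments have variance at most $1/(4n)$. The cumulative sum diagram, and with it the NPMLE, therefore remains consistent for any $o(n)$ rounds. Although both schemes fail to reproduce the law of $\mathbb C$, the model based one loses $F$ much sooner.

\section{Appendix: Proof of Theorems}

Below, $C$ denotes a constant that may change from line to line. For $f:\R\to(-\infty,\infty]$ let $f^\dagger(p)=\sup_x\{px-f(x)\}$, so that $(\co f)^\dagger=f^\dagger$.

Let $q$ be a quadratic with $q''=b>0$, and let $S=(S_1,S_2,\dots)$ be continuous functions with $S_k(0)=0$ and $S_k(x)=o(|x|)$ at infinity. The \emph{chain started from $q$ and driven by $S$} is $\Psi_0=q$, $\Psi_k=\co(\Psi_{k-1}+S_k)$. Define
\[
J^b_k[S](x)=q(x)+\sum_{j\le k}S_j(x)-\Psi_k(x).
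\]
We use four properties.
\begin{itemize}
\item[(P1)] $J^b_k[S]$ depends on $q$ only through $b$. It is nonnegative and nondecreasing in $k$.
\item[(P2)] $J^b_k[S](x)$ is positively homogeneous and subadditive in $(b,S)$, hence convex. This follows by induction, because $\co$ is monotone and $\co(f+g)\ge\co f+\co g$.
\item[(P3)] For random $S$, $J^b_k[E(S\mid\mathcal G)]\le E(J^b_k[S]\mid\mathcal G)$. This follows by induction, because conditional expectations of convex functions are convex.
\item[(P4)] Write $\mathbf W=(W_1,W_2,\dots)$ and $J_k=J^1_k[\mathbf W](0)$. By translation and Brownian scaling, $J^b_k[\lambda\mathbf W](x)$ has the law of $\lambda^{4/3}b^{-1/3}J_k$ for all $x$ and all $\lambda>0$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:speed}}

Here $\Psi_k$ is the chain \eqref{eq:chain}, so $J_k=-\Psi_k(0)$. By (P4),
\begin{equation}\label{eq:mean}
E\Psi_k(x)=x^2/2-m_k .
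\end{equation}
By induction over the $k$ steps, $\Psi_k(x)\ge x^2/4-\sum_{j\le k}\sup_y\{-W_j(y)-y^2/(4k)\}$. Together with $\Psi_k(0)\le0$, this shows that $J_k$, $\min\Psi_k$ and the minimizers of $\Psi_k$ have moments of all orders. Put $\bar m_k=E\Psi_k^\dagger(0)=-E\min\Psi_k$, so that $m_k\le\bar m_k$.

\medskip\noindent\emph{Step 1: the value of $m_1$.}
Let $v=\Psi_1^\dagger$. Its derivative $v'(p)$ maximizes $px-x^2/2-W_1(x)$, and has the law of $p+\xi$ with $\xi=2^{2/3}\mathbb C$. Since $-\Psi_1(0)=\min v$,
\[
\bar m_1-m_1=E\{v(0)-\min v\}=\int_{-\infty}^0E(p+\xi)_+\,dp+\int_0^\infty E(p+\xi)_-\,dp=\tfrac12E\xi^2 .
\]
The maximum $M$ of $W(x)-\gamma x^2$ and its location $V$ satisfy $EM=3\gamma EV^2$; see \cite{G11} and equation (1.7) of \cite{J13}. With $\gamma=1/2$ this gives $\bar m_1=\frac32E\xi^2$. Hence $m_1=E\xi^2$ and $\bar m_1=\frac32m_1$.

\medskip\noindent\emph{Step 2: superadditivity.}
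Condition on $W_{k+1},\dots,W_{k+l}$. For $1\le i\le l$, the conditional mean of $\Psi_{k+i}$ is convex, and is at most the conditional mean of $\Psi_{k+i-1}$ plus $W_{k+i}$. By \eqref{eq:mean} and induction, it lies below the $i$th term of the chain started from $x^2/2-m_k$ and driven by $W_{k+1},W_{k+2},\dots$. Thus $m_{k+l}\ge m_k+m_l$, and Fekete's lemma gives $m_k/k\to c=\sup_km_k/k$.

Next let $x_-\le0\le x_+$ be the points nearest the origin at which $x^2/2+W_2(x)$ touches its greatest convex minorant. Let $\ell f$ be the value at $0$ of the linear interpolation of $f$ between $x_-$ and $x_+$. Then $\ell(\Psi_1+W_2)-\Psi_2(0)\ge0$. Conditioning on $W_2$ and using \eqref{eq:mean}, we see that this variable has mean $m_2-2m_1$.

Since $m_1>0$, the event $x_-<0<x_+$ has positive probability. Given $W_2$ in this event, choose $A>0$ with $A\min(-x_-,x_+)-1+\ell W_2>0$. By the Cameron--Martin theorem, with positive probability $x^2/2+W_1(x)\ge A|x|-1$ for all $x$. In that case $\Psi_1(x)\ge A|x|-1$ as well, so $\ell(\Psi_1+W_2)>0\ge\Psi_2(0)$. Therefore $m_2>2m_1$, and $c>m_1$.

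\medskip\noindent\emph{Step 3: the upper bound.}
We show that $\bar m_{k+1}-\bar m_k\le\bar m_1$, which gives $c\le\bar m_1=\frac32m_1$. For a finite convex $f$ of superlinear growth, let $x_f(p)$ be the largest maximizer of $px-f(x)$, and put
\[
d(f,h;p)=(f+h)^\dagger(p)-f^\dagger(p)+h(x_f(p))\ge0 .
\]
Suppose that $h$ is continuous, piecewise linear with finitely many pieces, and constant on both sides of a compact interval. We claim that
\begin{equation}\label{eq:var}
\int_\R d(f,h;p)\,dp=\max\Big\{\int_\R(gh'-g^2/2)\,dx:\ g\in L^2,\ f'+g\text{ nondecreasing}\Big\}.
\end{equation}
Indeed, let $z(p)$ be the generalized inverse of $f'+g$. By Fubini's theorem,
\[
\int(gh'-g^2/2)\,dx=\int\!\!\int_{f'(x)}^{f'(x)+g(x)}\{f'(x)+h'(x)-p\}\,dp\,dx
=\int\!\!\int_{z(p)}^{x_f(p)}(f'+h'-p)\,dx\,dp .
\]
The last inner integral is $pz(p)-(f+h)(z(p))-f^\dagger(p)+h(x_f(p))\le d(f,h;p)$. Equality holds when $f'+g=\{\co(f+h)\}'$. This $g$ is bounded and has compact support, because $f$ and $f+h$ have the same maximizers for large $|p|$. This proves \eqref{eq:var}. As the maximum is nonnegative, the optimal $g$ has $\|g\|_2\le2\|h'\|_2$.

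Apply this with $f=\Psi_k$ and the optimal random $g$. By \eqref{eq:mean}, $E\Psi_k'(x)=x$, so $Eg$ is admissible for $f=\Psi_0$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int E\,d(\Psi_k,h;p)\,dp\le\int d(\Psi_0,h;p)\,dp .
\end{equation}
For an integer $L$, take for $h$ the linear interpolation $h_L$ of $W_{k+1}$ on the grid $L^{-1}\mathbb Z\cap[0,L]$, continued as a constant on both sides. Take expectations in \eqref{eq:jensen}.

On the right, $h_L$ is the conditional mean of $W_{k+1}$ given its grid values. Hence $E\,d(\Psi_0,h_L;p)\le E\,d(\Psi_0,W_{k+1};p)=\bar m_1$ for all $p$. If $p$ is at distance $r>0$ from $[0,L]$, then $d(\Psi_0,h_L;p)\le(O_L-r^2/2)_+$, where $O_L$ is the oscillation of $W_{k+1}$ on $[0,L]$. So the right side is at most $L\bar m_1+CL^{3/4}$.

On the left, take $p=yL$ with $0<y<1$. By translation, $d(\Psi_k,h_L;p)$ has the law of $d(\Psi_k,\tilde h_L;0)$, where $\tilde h_L$ interpolates $W_{k+1}$ on a grid of mesh $1/L$ in $[-yL,(1-y)L]$. Now $\tilde h_L\to W_{k+1}$ pointwise, and $d(f,\cdot\,;0)$ is lower semicontinuous under pointwise convergence. By Fatou's lemma, the left side divided by $L$ has lower limit at least
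\[
E\,d(\Psi_k,W_{k+1};0)=\bar m_{k+1}-\bar m_k .
\]
Letting $L\to\infty$ completes this step.

\medskip\noindent\emph{Step 4: the variance.}
Let $J_k^{(j)}$ be $J_k$ with $W_j$ replaced by an independent copy $W_j'$. For $0<\epsilon\le1/2$, (P1) and (P2) give, at $x=0$,
\[
J_k^{(j)}\le J_k^{1-\epsilon}[\mathbf W]+J_1^{\epsilon}[W_j'-W_j]\le J_k+2\epsilon J_k^{1/2}[\mathbf W]+J_1^\epsilon[W_j'-W_j].
\]
Here the superscripts are values of $b$. By the Efron--Stein inequality and (P4),
\[
\Var J_k\le\sum_{j\le k}E\big(J_k^{(j)}-J_k\big)_+^2\le Ck\big\{\epsilon^2(\Var J_k+m_k^2)+\epsilon^{-2/3}\big\}.
\]
Take $\epsilon=k^{-3/4}$. Since $m_k\le ck$, we get $\Var J_k=O(k^{3/2})$, and so $J_k/k\to c$ in $L^2$. \ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{thm:flow}}

Almost surely $u_{n,0}\to u_F$ uniformly. We condition on the examination times and treat $\theta^0$ as deterministic. Write $u_k=u_{n,k}$ and $\bar u_k=Eu_k$. For $x\in[0,1]$ let
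\[
\Phi_k(x)=\int_0^x\theta^k_{\lceil ny\rceil}\,dy,\qquad Y_k(x)=\int_0^x\Delta^k_{\lceil ny\rceil}\,dy,
\]
and set both functions equal to $+\infty$ elsewhere. Then $\Phi_k=\co Y_k$ for $k\ge1$, and
\begin{equation}\label{eq:switch}
u_k=\Phi_k^\dagger,\qquad u_{k+1}(p)=Y_{k+1}^\dagger(p)=\frac1n\max_{0\le j\le n}\sum_{i\le j}(p-\Delta_i^{k+1}).
\end{equation}
We need three lemmas. The first gives compactness.

\begin{lemma}\label{lem:compact}
For all $k,l\ge1$, $p\in[0,1]$ and $z>0$,
\[
P\{|u_k(p)-\bar u_k(p)|>z\}\le2e^{-2nz^2/k},\qquad 0\le\bar u_{k-1+l}(p)-\bar u_{k-1}(p)\le(2l/N)^{1/2}.
\]
Also $\bar u_k(0)=0$ and $\bar u_k(1)=u_0(1)$.
\end{lemma}

\begin{proof}
Isotonic regression preserves the coordinatewise order and the sum of the coordinates. The latter gives the last assertion.

Reveal the $nk$ indicators one at a time. Compare the two continuations in which the current indicator is $1$ and $0$, generating all later indicators from common uniform variables. The two chains remain ordered, and the expected difference of their sums remains equal to $1$. Hence the two conditional means of $u_k(p)$ differ by at most $1/n$. The Azuma--Hoeffding inequality gives the first bound.

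By \eqref{eq:switch} and Jensen's inequality, $\bar u_{k+1}\ge\bar u_k$. For an upper bound, condition on $\theta^k$, fix $\delta>0$, and put
\[
j_-=\#\{i:\theta_i^k<p-\delta\},\qquad j_+=\#\{i:\theta^k_i\le p+\delta\}.
\]
By Doob's inequality, the maximum of the sums in \eqref{eq:switch} over $j_-\le j\le j_+$ has mean at most $nu_k(p)+(j_+-j_-)^{1/2}$. Moving outward from this range, the sums have independent increments $\zeta$ with range $1$ and mean at most $-\delta$. Hoeffding's lemma gives $Ee^{8\delta\zeta}\le1$, so each side adds at most $1/(8\delta)$ to the expected maximum. Since $\int_0^1(j_+-j_-)\,dp\le2n\delta$, the choice $\delta=n^{-1/3}$ yields
\[
\int_0^1(\bar u_{k+1}-\bar u_k)\,dp\le\frac1n\Big\{(2n\delta)^{1/2}+\frac1{4\delta}\Big\}\le\frac2N\qquad(k\ge0).
\]
Finally, $\bar u_{k+l}-\bar u_k$ is nonnegative and $1$-Lipschitz, and vanishes at $0$ and $1$. The square of its maximum is therefore at most its integral.
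\end{proof}

The second lemma shows that the speed is stable when the variance of the noise is perturbed in a way that may depend on the past.

\begin{lemma}\label{lem:stable}
Let $\sigma_0,b,\epsilon>0$ and $\gamma=c\,\sigma_0^{4/3}b^{-1/3}$. There is $\eta>0$ with the following property. For each $n$, let $(\cF_k)$ be a filtration, and let $W_k$ be an $\cF_k$-measurable two-sided Brownian motion independent of $\cF_{k-1}$. Let $\rho_k$ be an $\cF_{k-1}$-measurable function on $\R$ with finitely many steps and $|\rho_k-\sigma_0|\le\eta$. Let $\Psi_k$ be the chain started from a fixed quadratic $q$ with $q''=b$ and driven by $S_k(x)=n^{-1/2}\int_0^x\rho_k\,dW_k$. Then for every $t_1>0$, with probability tending to one,
\[
|\Psi_k^\dagger(p)-q^\dagger(p)-\gamma k/N|\le\epsilon t_1\qquad\text{for all }k\le t_1N,\ p\in[0,1].
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and $x$, and write $J[\cdot]=J^b_{\lfloor tN\rfloor}[\cdot](x)$ and $B=n^{-1/2}\mathbf W$. By (P4) and Theorem~\ref{thm:speed},
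\begin{equation}\label{eq:lln}
J[\lambda B]\to c\lambda^{4/3}b^{-1/3}t\quad\text{in }L^1\qquad(\lambda>0).
\end{equation}
Write $S=\sigma_0B+\eta R$, where $R_k(x)=n^{-1/2}\int_0^xr_k\,dW_k$ and $|r_k|\le1$. Take Brownian motions $W_k'$ independent of everything else, and put
\[
B_k'(x)=\pm R_k(x)+n^{-1/2}\int_0^x(1-r_k^2)^{1/2}\,dW_k' .
\]
The sequence $B'$ has the law of $B$, and $E(B'\mid\cF_\infty)=\pm R$. Thus (P3) and \eqref{eq:lln} give $J[\pm R]\le cb^{-1/3}t+o_P(1)$. For $\eta<1$, convexity gives
\[
(1+\eta)J\Big[\frac{\sigma_0B}{1+\eta}\Big]-\eta J[-R]\le J[S]\le(1-\eta)J\Big[\frac{\sigma_0B}{1-\eta}\Big]+\eta J[R].
\]
So for $\eta$ small, depending only on $\sigma_0$, $b$ and $\epsilon$, we have $|J[S]-\gamma t|\le\epsilon t/8+o_P(1)$.

Now $J_k^b[S](x)$ is monotone in $k$, and Doob's inequality gives $\max_{k\le t_1N}|\sum_{j\le k}S_j(x)|=O_P(n^{-1/6})$. Hence, with probability tending to one,
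\[
|\Psi_k(x)-q(x)+\gamma k/N|\le\epsilon t_1/4
\]
for all $k\le t_1N$ and all $x$ in a given finite grid. Between two grid points, a convex function lies below its chord and above the extension of the adjacent chord. Taking the grid fine, we obtain the same bound, with $\epsilon t_1$ on the right, on any given interval $[-L,L]$. If $L$ is large, this bound and convexity force the suprema defining $\Psi_k^\dagger(p)$ and $q^\dagger(p)$ to be attained in $[-L,L]$ for all $p\in[0,1]$. The lemma follows.
\end{proof}

We next couple the indicators with Brownian motions, using the following theorem of \cite{S85}. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, and let $\alpha>2$. They can be constructed together with independent centered normal variables $\zeta_i'$, with the same variances, so that
\[
E\max_{j\le n}\Big|\sum_{i\le j}(\zeta_i-\zeta_i')\Big|^\alpha\le C_\alpha\sum_{i\le n}E|\zeta_i|^\alpha .
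\]
Apply this with $\alpha=4$ to the variables $\Delta_i^{k+1}-\theta_i^k$, given the past. Fill in the intervals between the points $i/n$ with independent Brownian bridges; these contribute an error of mean at most $Cn^{-3/4}$. We obtain a filtration $(\cF_k)$ to which the chain is adapted, and Brownian motions $W_k$ as in Lemma~\ref{lem:stable}, such that
\begin{equation}\label{eq:couple}
E\sup_{[0,1]}|Y_{k+1}-\Phi_k-Z_{k+1}|\le Cn^{-3/4},\qquad Z_{k+1}(x)=n^{-1/2}\int_0^x\sigma(\theta^k_{\lceil ny\rceil})\,dW_{k+1}(y).
\end{equation}
We continue $Z_{k+1}$ as a constant on both sides of $[0,1]$.

Fix $p_0$ and $\delta>0$ such that $I_2=[p_0-2\delta,p_0+2\delta]\subset(0,1)$, and let $I_1=[p_0-\delta,p_0+\delta]$. Put
\[
a_k=n^{-1}\#\{i:\theta_i^k<p_0-2\delta\},\qquad b_k=n^{-1}\#\{i:\theta_i^k\le p_0+2\delta\}.
\]
Let $\rho_{k+1}(x)=\sigma(\theta^k_{\lceil nx\rceil})$ on $(a_k,b_k]$ and $\rho_{k+1}(x)=\sigma(p_0)$ elsewhere, and let $S_{k+1}(x)=n^{-1/2}\int_0^x\rho_{k+1}\,dW_{k+1}$. All values of $\rho_{k+1}$ lie in $\sigma(I_2)$. The third lemma is a local maximum principle.

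\begin{lemma}\label{lem:max}
Let $k_0\le k_1$ be deterministic with $k_1-k_0=O(N)$. Let $\Psi_{k_0}$ be a strictly convex quadratic, $\Psi_{k+1}=\co(\Psi_k+S_{k+1})$ for $k\ge k_0$, and $v_k=\Psi_k^\dagger$. Then, for either choice of sign,
\[
\pm(u_{k_1}-v_{k_1})(p_0)\le\sup_{(k,p)\in\Gamma}\pm(u_k-v_k)(p)+o_P(1),
\]
where $\Gamma=(\{k_0\}\times I_2)\cup(\{k_0,\dots,k_1\}\times(I_2\setminus I_1))$.
\end{lemma}

\begin{proof}
For a function $h$ let
\[
\omega_x(h)=\sup_{y\in\R}\{|h(y)-h(x)|-\delta|y-x|\},\qquad \omega(h)=\sup_{0\le x\le1}\omega_x(h).
\]
Let $h$ be $S_{k+1}$ or $Z_{k+1}$. Given $\cF_k$, it has independent centered Gaussian increments, with variance at most $1/n$ per unit length. Hence $P\{\omega_x(h)>z\}\le4e^{-2n\delta z}$. Also $\omega_x\le2\omega_{x'}+2\delta|x-x'|$. A union bound over the points $i/n$ gives $E\omega(h)\le C_\delta\,n^{-1}\log n$.

We first replace $Z_{k+1}$ by $S_{k+1}$. On $[a_k,b_k]$ their difference $Z_{k+1}-S_{k+1}$ is a constant $\zeta_{k+1}$, which is a martingale difference with variance at most $1/n$. For $p\in I_1$, the function $px-\Phi_k(x)$ has slope at least $\delta$ on $[0,a_k]$ and at most $-\delta$ on $[b_k,1]$. So restricting the supremum in $(\Phi_k+h)^\dagger(p)$ to $[a_k,b_k]$ lowers it by at most $\omega(h)$. With \eqref{eq:couple}, this gives
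\begin{equation}\label{eq:replace}
\sup_{p\in I_1}|u_{k+1}(p)+\zeta_{k+1}-(\Phi_k+S_{k+1})^\dagger(p)|\le e_{k+1},\qquad Ee_{k+1}\le C_\delta\, n^{-3/4}.
\end{equation}

Next we show that one step is local in $p$. Let $\{f,g\}=\{\Phi_k,\Psi_k\}$, in either order. Suppose that $f^\dagger\le g^\dagger+M$ on $I_2$ for some real $M$, and let $p\in I_1$. By the minimax theorem,
\[
f(x)+M\ge\sup_{|r-p|\le\delta}\{rx-g^\dagger(r)\}=\inf_y\{g(y)+p(x-y)+\delta|x-y|\}.
\]
Therefore
\[
px-f(x)-h(x)\le M+\sup_y\big[\{py-g(y)-h(y)\}+\{h(y)-h(x)-\delta|x-y|\}\big].
\]
Since $\Phi_k$ is infinite outside $[0,1]$, only pairs with $x$ or $y$ in $[0,1]$ matter. Thus
\begin{equation}\label{eq:local}
(f+h)^\dagger(p)\le(g+h)^\dagger(p)+M+\omega(h),\qquad p\in I_1 .
\end{equation}

Put $A_k=\sum_{k_0<j\le k}\zeta_j$. By \eqref{eq:replace} and \eqref{eq:local},
\[
\sup_{I_1}\pm(u_{k+1}+A_{k+1}-v_{k+1})\le\sup_{I_2}\pm(u_k+A_k-v_k)+e_{k+1}+\omega(S_{k+1}).
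\]
Induction on $k$ gives the asserted inequality, with error at most
\[
2\max_{k_0\le k\le k_1}|A_k|+\sum_{k_0<k\le k_1}\{e_k+\omega(S_k)\}=O_P(n^{-1/6})+O_P(n^{-1/12}).
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Uniqueness.} By Theorem 8.2 of \cite{CIL92}, a subsolution of the Cauchy--Dirichlet problem for $u_t=H(p,u_{pp})$ lies below every supersolution, provided that $H$ is continuous, nondecreasing in its second argument, and satisfies their condition (3.14). For that condition it is enough that
\[
H(p,a)-H(p',a')\le c\,(3\alpha|p-p'|^2)^{1/3}
\]
whenever $\alpha>0$ and $ay^2-a'z^2\le3\alpha(y-z)^2$ for all real $y,z$. Take $y=\sigma(p)^2$ and $z=\sigma(p')^2$. The inequality then follows because $\sigma^2$ is $1$-Lipschitz and $a\mapsto a_+^{1/3}$ is nondecreasing and subadditive. Subtracting $p\,u_F(1)$ reduces our boundary values to zero, as in their statement. So the comparison principle holds, and \eqref{eq:pde} has at most one solution.

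\emph{Limit points.} By Lemma~\ref{lem:compact} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\bar u_{\lfloor tN\rfloor}(p)$ converges locally uniformly to a continuous function $u(t,p)$. This function has the initial and boundary values in \eqref{eq:pde}. It is nondecreasing in $t$, and convex in $p$ with slopes in $[0,1]$; in particular $\nu_t$ exists. By the tail bound in Lemma~\ref{lem:compact} and a union bound, $u_{\lfloor tN\rfloor}(p)$ also converges to $u$, locally uniformly in probability. We show that $u$ is a viscosity solution.

Suppose that $u-\varphi$ has a local maximum at an interior point $(t_0,p_0)$, where $\varphi_t>H(p_0,\varphi_{pp})$. Choose $a>\max(\varphi_{pp},0)$ with $H(p_0,a)<\varphi_t$, and use the upper sign below.

Suppose instead that $u-\varphi$ has a local minimum there, and $\varphi_t<H(p_0,\varphi_{pp})$. Since $u$ is nondecreasing in $t$, we have $\varphi_t\ge0$, and hence $\varphi_{pp}>0$. Choose $0<a<\varphi_{pp}$ with $H(p_0,a)>\varphi_t$, and use the lower sign.

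In both cases put $\gamma=H(p_0,a)$ and
\[
\Pi(t,p)=u(t_0,p_0)+\gamma(t-t_0)+\varphi_p(t_0,p_0)(p-p_0)+\tfrac a2(p-p_0)^2 .
\]
By Taylor's theorem there is $\kappa>0$ such that
\begin{equation}\label{eq:touch}
\pm(u-\Pi)(t,p)\le-\kappa\{(t_0-t)+(p-p_0)^2\}
\end{equation}
for all $(t,p)$ near $(t_0,p_0)$ with $t\le t_0$. Take $\eta$ from Lemma~\ref{lem:stable} with $\sigma_0=\sigma(p_0)$, $b=1/a$ and $\epsilon=\kappa/4$. Choose $\delta$ so small that $\delta^2<t_0$, $I_2\subset(0,1)$, $|\sigma-\sigma(p_0)|\le\eta$ on $I_2$, and \eqref{eq:touch} holds on $[t_0-\delta^2,t_0]\times I_2$.

Let $k_0=\lfloor(t_0-\delta^2)N\rfloor$ and $k_1=k_0+\lfloor\delta^2N\rfloor$. Start the chain of Lemma~\ref{lem:max} from the quadratic with conjugate $\Pi(t_0-\delta^2,\cdot)$. By Lemma~\ref{lem:stable} with $t_1=\delta^2$,
\[
|v_k(p)-\Pi(k/N,p)|\le\kappa\delta^2/4+o_P(1),
\]
uniformly in $k_0\le k\le k_1$ and $p\in I_2$. By \eqref{eq:touch}, the right side in Lemma~\ref{lem:max} is then at most $-3\kappa\delta^2/4+o_P(1)$. The left side is at least $-\kappa\delta^2/4+o_P(1)$, because $u=\Pi$ at $(t_0,p_0)$. This is a contradiction.

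Thus every limit point solves \eqref{eq:pde}. This proves existence and, by uniqueness, the convergence of the whole sequence.

\emph{Convergence of $\tilde F_{n,k}$.} The probability measures on $[0,1]$ form a compact set for the $L^1$ distance between quantile functions. The map $\nu\mapsto\int(\cdot-z)_+\,d\nu(z)$ is continuous and injective on this set, so its inverse is uniformly continuous for the supremum norm. Let $\nu_{n,k}$ be the empirical distribution of the $\theta_i^k$, and let $G_n$ be the empirical distribution function of the $T_i$. Then $\tilde F_{n,k}=\nu_{n,k}^{-1}\circ G_n$, and
\[
\int|\tilde F_{n,k}-F_{k/N}|\,dG\le2\sup|G_n-G|+\int_0^1|\nu_{n,k}^{-1}-\nu_{k/N}^{-1}| .
\]
The second assertion of the theorem now follows from the first.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:collapse}}

For $\theta\in[0,1]^n$ let $\Sigma_\theta(x)=\int_0^x\theta_{\lceil y\rceil}\,dy$ on $[0,n]$, and define $V(\theta)=\sum_i\theta_i(1-\theta_i)$ and
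\[
Q(\theta)=\int_0^n\Sigma_\theta(x)\,dx-\tfrac12\Sigma_\theta(n)^2=\sum_{i<j}\theta_i(1-\theta_j)+\tfrac12V(\theta).
\]
Write $V_k=V(\theta^k)$ and $Q_k=Q(\theta^k)$. Since $\theta^k$ is nondecreasing, $Q_k\le nV_k$, and $Q_k=0$ exactly when $\theta^k$ is absorbing.

\begin{lemma}\label{lem:drift}
There is a universal $c_0>0$ such that $E(Q_{k+1}\mid\theta^k)\le Q_k-c_0Q_k^{2/3}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Condition on $\theta=\theta^k$, assumed not absorbing, and write $\Delta=\Delta^{k+1}$ and $\hat\theta=\theta^{k+1}$. We have $EQ(\Delta)=Q_k-V_k/2$, and $\Sigma_\Delta(n)=\Sigma_{\hat\theta}(n)$. Hence
\begin{equation}\label{eq:area}
Q_k-EQ_{k+1}=\tfrac12V_k+E\int_0^n(\Sigma_\Delta-\Sigma_{\hat\theta}),
\end{equation}
where the integrand is nonnegative. As $k\ge1$, some block of $\theta$ is the average of $j\ge1$ ones and $l\ge1$ zeros. So $V_k\ge jl/(j+l)\ge1/2$, and it suffices to treat large $Q_k$.

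Choose $j_0$ with $\theta_i\le1/2$ for $i\le j_0$ and $\theta_i\ge1/2$ for $i>j_0$. For $r\ge0$ let $\phi(r)$, $y(r)$ and $\hat y(r)$ be the values of $\Sigma_\theta$, $\Sigma_\Delta$ and $\Sigma_{\hat\theta}$ at $j_0-r$, taken to be zero when $r>j_0$. The functions $\phi$ and $\hat y$ are convex and nonincreasing, and $\hat y\le y$. Put $A=\phi(0)$ and $Q^-=\int_0^\infty\phi$. Since $|\phi'|\le1/2$, we have $A^2\le Q^-$.

Define $A^+$ and $Q^+$ in the same way from the vector $(1-\theta_{n+1-i})_i$ and the index $n-j_0$. Splitting the pairs $i<j$ at $j_0$ gives
\[
Q_k\le Q^-+Q^++AA^+\le3\max(Q^-,Q^+).
\]
By symmetry we may assume that $Q^-\ge Q_k/3$.

Let $0<\eta<1$. By convexity, $\hat y(r)$ is at most both $y(r)$ and $\{y(r-\eta r)+y(r+\eta r)\}/2$. Therefore
\[
y(r)-\hat y(r)\ge\tfrac12\{\xi(r)-\beta(r)\}_+\ge\tfrac12\xi(r)_+-\tfrac12\beta(r),
\]
where
\[
\beta(r)=\phi(r-\eta r)+\phi(r+\eta r)-2\phi(r)\ge0,
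\]
and $\xi(r)$ is $2y(r)-y(r-\eta r)-y(r+\eta r)$ minus its mean. A change of variables gives $\frac12\int_0^\infty\beta=\eta^2Q^-/(1-\eta^2)$.

The variable $\xi(r)$ has the form $\sum_i\lambda_i(\Delta_i-\theta_i)$ with $|\lambda_i|\le1$. For noninteger $r<j_0$, at least $\eta r-2$ indices have $|\lambda_i|=1$ and $|\phi'(r)|\le\theta_i\le1/2$. So the variance $\varsigma^2$ of $\xi(r)$ is at least $\eta r|\phi'(r)|/4$ for almost every $r\ge4/\eta$. Since $E\xi^4\le3\varsigma^4+\varsigma^2$, H\"older's inequality gives
\[
2E\xi(r)_+=E|\xi(r)|\ge\frac{\varsigma^2}{(1+3\varsigma^2)^{1/2}}\ge\frac{\eta r|\phi'(r)|}{4(1+\eta A)^{1/2}} .
\]
In the last step we used that the first fraction increases with $\varsigma$, and that $r|\phi'(r)|\le A$ by convexity. Moreover, $\int_{4/\eta}^\infty r|\phi'(r)|\,dr\ge Q^--4\eta^{-2}$. It follows that
\[
E\int_0^\infty(y-\hat y)\ge\frac{\eta\,(Q^--4\eta^{-2})}{16(1+\eta A)^{1/2}}-\frac{\eta^2Q^-}{1-\eta^2}.
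\]
Take $\eta=(Q^-)^{-1/6}/16$ and use $A\le(Q^-)^{1/2}$. As $Q^-\to\infty$, the right side is at least $\{\frac1{64}-\frac1{256}-o(1)\}(Q^-)^{2/3}$. With \eqref{eq:area}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:drift} and the concavity of the cube root, $E(Q_{k+1}^{1/3}\mid\theta^k)\le Q_k^{1/3}-c_0/3$ whenever $k\ge1$ and $Q_k>0$. Optional stopping gives
\begin{equation}\label{eq:stop}
E\{(\tau_n-k)_+\mid\theta^k\}\le3Q_k^{1/3}/c_0,\qquad k\ge1 .
\end{equation}
It remains to note that $Q_1\le Q(\Delta^1)=D_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Put $w(t,p)=p\,u_F(1)-u(t,p)$. It is nonnegative, concave in $p$ and nonincreasing in $t$. It vanishes for all $p$ exactly when $t\ge\tau$.

(i) Let $A(t)=\{A(0)^{2/3}-2ct/3\}_+^{3/2}$, so that $A'=-cA^{1/3}$. Since $\sigma''=-1/(4\sigma^3)$ and $\sigma^2\le1/4$, the function $p\,u_F(1)-A(t)\sigma(p)$ is a subsolution of the equation in \eqref{eq:pde}. Since $\pi p(1-p)\le\sin\pi p$, the function $p\,u_F(1)-A(t)\sin\pi p$ is a supersolution. Take $A(0)=\sup w_F/\sigma$ in the first and $A(0)=\inf w_F(p)/\sin\pi p$ in the second. The comparison principle gives the two bounds on $\tau$.

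The infimum is positive, because $w_F$ is concave and $2\int_0^1w_F=\int F(1-F)\,dG>0$. Finally $w_F\le\sigma^2\le\sigma/2$, so $\tau\le3/(2^{5/3}c)<1.43$.

(ii) We have $V_k/n=2\int_0^1\{p\,u_k(1)-u_k(p)\}\,dp$. By Theorem~\ref{thm:flow}, locally uniformly in $t$ and in probability,
\begin{equation}\label{eq:V}
V_{\lfloor tN\rfloor}/n\to2\int_0^1w(t,p)\,dp=\int F_t(1-F_t)\,dG .
\end{equation}
For $t<\tau$ the limit is positive, so $P(\tau_n>\lfloor tN\rfloor)\to1$. For $k=\lceil\tau N\rceil$ we get $EV_k=o(n)$. Then \eqref{eq:stop} and $Q_k\le nV_k$ give
\[
E(\tau_n-k)_+\le C(nEV_k)^{1/3}=o(N).
\]
This proves the convergence in $L^1$. With probability tending to one, both the chain and $u$ are constant after $(\tau+1)N$ steps. So Theorem~\ref{thm:flow} extends to all $k$.

(iii) By (ii), it suffices to show that $u(t,\cdot)\ne u_F$ for every $t>0$. Otherwise, by monotonicity, $u=u_F$ on an interval $[0,t]$. Then $u_F$ is a time-independent solution of \eqref{eq:pde}, and uniqueness gives $u=u_F$ at all times. This contradicts $0<\tau<\infty$.

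(iv) Let $M_k=u_k(1)=1-n^{-1}\sum_i\theta_i^k$ and $K=\lceil(\tau+1)N\rceil$. Then
\[
n^{1/6}(M_K-M_0)=-n^{-5/6}\sum_{k<K}\sum_{i\le n}(\Delta_i^{k+1}-\theta_i^k).
\]
This is a sum of martingale differences bounded by $n^{-5/6}$. Their conditional variances add up to $N^{-1}\sum_{k<K}V_k/n$, which by \eqref{eq:V} converges in probability to the stated variance. The martingale central limit theorem therefore applies. Also $M_0=P(X>T)+O_P(n^{-1/2})$, and $0<P(X>T)<1$. With probability tending to one, $\theta^K$ is absorbing and $\hat s_n=T_{(nM_K+1)}$. Hence $G(\hat s_n)=M_K+O_P(n^{-1/2})$, which completes the proof.
\end{proof}

\end{document}
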